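# Minimax separation for factor-assisted variable clustering with uncorrelated heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close the latent clusters in the factor model of Li, Qiao and Yu (2025) can be while remaining exactly recoverable. There are $p$ series observed at $T$ times, with $\log p$ at most a small multiple of $T$, and $K\ge2$ clusters of comparable sizes, with $m=p/K\ge3$. The errors are only assumed to be uncorrelated across series. Polynomial bounds on marginal tails and $\beta$-mixing coefficients are summarized by that paper's index $l>2$. We prove that the minimax separation, measured by the smallest squared distance between cluster variables or by the smallest eigenvalue of their covariance matrix, is
$$\Big(\frac{\log p}{T}\Big)^{1/2}m^{-\frac{l-2}{2(l-1)}}+\Big(\frac{\log p}{T}\Big)^{\frac{l-1}{l}}$$
up to constants. The lower bound also applies under the $\alpha$-mixing assumed in that paper, whereas the upper bound uses $\beta$-mixing. Given the tail and mixing exponents, the rate is attained by a combinatorial search that does not know $K$, and by a semidefinite program when $K$ is known and bounded. A second construction shows that the Gaussian threshold is unattainable even for bounded i.i.d. observations when $m=K\to\infty$ along powers of two and $m=o(T)$.

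## 1 Introduction

A large covariance matrix of asset returns is usually estimated by removing a few common factors and imposing structure on what remains. Fan, Liao and Mincheva (2011) take the remainder to be sparse. Li, Qiao and Yu (2025), henceforth LQY, take it to be clustered:
$$y_{it}=\mathbf b_i^\top\mathbf f_t+u_{it},\qquad u_{it}=z_{g(i),t}+e_{it},\qquad i\in[p],\ t\in[T].\tag{1}$$
The $r$ factors $\mathbf f_t$ are observed. The labels $g(i)\in[K]$ and the cluster variables $\mathbf z_t$ are latent, and the errors $e_{it}$ are uncorrelated across $i$.

The covariance rates of LQY rest on exact recovery of the clusters. Their Theorem 1 provides this under polynomial tails and polynomial $\alpha$-mixing, governed by an index $l>2$. It assumes that $p=o(T^{(l-1)/2})$ and that $\lambda_{\min}(\Sigma_z)$ is bounded away from zero, where $\Sigma_z=\operatorname{cov}(\mathbf z_t)$. Its proof controls individual covariances at the rate
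$$\omega(p,T)=\max\{p^{2/l}T^{-(l-1)/l},\ (\log p/T)^{1/2}\}.$$
We ask how small $\lambda_{\min}(\Sigma_z)$ can be.

For independent Gaussian observations without factors, Bunea et al. (2020, Theorem 3.2) show that the critical squared distance between cluster variables has order
$$\{\log p/(mT)\}^{1/2}+\log p/T,\tag{2}$$
where $m$ is the cluster size. Large clusters can therefore be found well below the noise level of a single covariance. Lee, Deng and Ning (2021) obtain minimax thresholds for matrix-valued data. For heavy-tailed time series, robust entrywise bounds are available (e.g., Xu et al., 2026), but such bounds do not improve with $m$. Nor is (2) a safe guide, since LQY assume neither independent errors nor joint sub-Gaussianity.

This paper makes three contributions, all for clusters of comparable size $m=p/K$.

- First, we prove that no method recovers the clusters reliably below a small multiple of
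$$\psi(m)=(\log p/T)^{1/2}\,m^{-(l-2)/(2l-2)}+(\log p/T)^{(l-1)/l}.\tag{3}$$
Both terms are polynomially larger than those in (2). In particular, the power $T^{-(l-1)/l}$ in $\omega(p,T)$ is a limit for every procedure, however large the clusters are.

- Second, we attain (3) up to a constant, for all $K$ and without knowing $K$, when the mixing bound holds for the $\beta$-coefficients and $\log p\le cT$. The factor $p^{2/l}$ disappears. The main step is a uniform bound for quadratic forms of a clipped sample covariance matrix that loses no logarithmic factor.

- Third, we show that the formal limit $l\to\infty$ of (3), which is (2), fails for bounded i.i.d. data. When $m$ and $K$ are powers of two, the term $\log p=\log m+\log K$ under the square root must be enlarged to at least the order of $\log m\cdot\log K$.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. The appendix contains the proofs.

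We write $[p]=\{1,\dots,p\}$, $\mathbf v_i$ for the $i$-th coordinate vector, and $\mathbf 1_S$ for the indicator vector of a set $S$. The $\ell_1$, Euclidean and entrywise maximum norms are $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_{\max}$. The relation $i\sim j$ means $g(i)=g(j)$.

## 2 Methodology

### 2.1 Model setting

Let $\mathcal G=\{G_1,\dots,G_K\}$ be the partition, $p_k=|G_k|$, and $\mathbf A$ the $p\times K$ membership matrix. Model (1) gives
$$\mathbf y_t=\mathbf B\mathbf f_t+\mathbf u_t,\qquad \Sigma_u=\mathbf A\Sigma_z\mathbf A^\top+\Sigma_e,$$
with $\Sigma_e$ diagonal. Following Bunea et al. (2020), define
$$\Delta_{ij}=\mathbb E(z_{g(i),t}-z_{g(j),t})^2,\qquad \Delta=\min_{i\not\sim j}\Delta_{ij}\ \ge\ 2\lambda_{\min}(\Sigma_z).$$

Fix $l>2$ and $\tau>0$. The tail and mixing exponents of LQY are
$$q=2(l+\tau),\qquad a=(l-1)(l+\tau)/\tau.$$
We also use
$$\rho=\frac{\log p}{T},\qquad\theta=\frac{l-2}{2(l-1)},\qquad v_0=\rho^{(l-1)/l},\qquad M=v_0^{-1/(q-2)}.$$
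Then $0<\theta<1/2$, $\sqrt\rho=v_0^{1-\theta}$ and $\psi(s)=\sqrt\rho\,s^{-\theta}+v_0$. The function $\psi(s)$ decreases, and $s\psi(s)$ increases.

### 2.2 Estimation procedure

**Step 1.** Clip each coordinate of $\mathbf x_t=(\mathbf y_t^\top,\mathbf f_t^\top)^\top$ to $[-M,M]$, and call the result $\tilde{\mathbf x}_t$. Put $\widehat\Omega=T^{-1}\sum_t\tilde{\mathbf x}_t\tilde{\mathbf x}_t^\top$. Least squares on the clipped data gives the residual covariance matrix
$$\check\Sigma_u=\widehat\Omega_{yy}-\widehat\Omega_{yf}\widehat\Omega_{ff}^{-1}\widehat\Omega_{fy},$$
with a generalized inverse if necessary.

**Step 2.** For each $i$, let $n(i)$ minimize $\max_{h\ne i,j}|\check\Sigma_{u,ih}-\check\Sigma_{u,jh}|$ over $j\ne i$. Let $\widehat\Sigma_e$ be diagonal with entries $\check\Sigma_{u,ii}-\check\Sigma_{u,i\,n(i)}$, and set $\widehat{\mathbf C}=\check\Sigma_u-\widehat\Sigma_e$.

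**Step 3.** Given a size $s$ and a constant $\kappa$, let $\widehat{\mathcal G}_s$ maximize
$$Q_s(\mathcal G')=\sum_{S\in\mathcal G'}\Big\{\frac{\mathbf 1_S^\top\widehat{\mathbf C}\mathbf 1_S}{|S|}-\kappa s\psi(s)\Big\}$$
over all partitions $\mathcal G'$ of $[p]$.

When $K$ is known, Step 3 has the semidefinite relaxation
$$\max\ \operatorname{tr}(\mathbf P'\widehat{\mathbf C})\quad\text{subject to}\quad\mathbf P'\succeq0,\quad P'_{ij}\ge0,\quad\mathbf P'\mathbf 1=\mathbf 1,\quad\operatorname{tr}\mathbf P'=K.\tag{4}$$
Its target is the projection $\mathbf P=\mathbf A(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top$.

**Remark 2.1.** The ingredients have precedents. Clipping is standard for heavy tails (Fan, Wang and Zhu, 2021). Correcting $K$-means by a nearest-neighbour estimate of the diagonal is due to Bunea et al. (2020), who also analyse the relaxation (4) of Peng and Wei (2007). Royer (2017) penalizes the trace when $K$ is unknown.

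### 2.3 Selecting the size parameter

Compute $\widehat{\mathcal G}_s$ for $s=2,4,8,\dots$, and stop as soon as every cell of $\widehat{\mathcal G}_s$ has at most $s$ elements. Call the output $\widehat{\mathcal G}$. This rule uses neither $K$ nor $\Delta$.

## 3 Theoretical properties

Let $\beta(h)$ be the total variation distance between the joint law of $\{(\mathbf e_t,\mathbf z_t,\mathbf f_t)\}_{t\le0}$ and $\{(\mathbf e_t,\mathbf z_t,\mathbf f_t)\}_{t\ge h}$ and the product of their laws. It dominates the $\alpha$-mixing coefficient. Fix $r$ and a constant $c_0\ge2$.

**Condition 1.** The process $(\mathbf e_t,\mathbf z_t,\mathbf f_t)$ is strictly stationary. At each time its three components are mutually uncorrelated, and $\mathbf e_t$ and $\mathbf z_t$ have mean zero. The matrix $\Sigma_e$ is diagonal with entries in $[1/c_0,c_0]$.

**Condition 2.** (i) Every coordinate $X$ of $(\mathbf e_t,\mathbf z_t,\mathbf f_t)$ satisfies $\mathbb P(|X|>x)\le c_0x^{-q}$ for $x>0$. (ii) $\beta(h)\le c_0h^{-a}$ for $h\ge1$.

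**Condition 3.** $K\ge2$, and $\max(2,m/c_0)\le p_k\le c_0m$ for all $k$, where $m=p/K$.

**Condition 4.** $\|\mathbf B\|_{\max}\le c_0$, and the eigenvalues of $\operatorname{cov}(\mathbf f_t)$ and $\mathbf B^\top\mathbf B/p$ are at least $1/c_0$.

These are uniform versions of the structural assumptions of LQY, with $\beta$ in place of $\alpha$. Their two separation assumptions and their growth restrictions on $(p,K)$ are omitted. Replacing $\beta$ by $\alpha$ enlarges the class of laws, so our lower bounds remain valid for it.

**Theorem 1.** *Let $K\ge2$, $m\ge3$, $p\ge r$ and $\log p\le T$. Let $c_0$ exceed a constant depending only on $(l,\tau,r)$. Put $\lambda=\delta\psi(m)$ with $0<\delta\le1/4$.*

*(i) For every estimator $\widetilde{\mathcal G}$, there is a law satisfying Conditions 1–4, with $\Sigma_z=\lambda\mathbf I_K$, under which*
$$\mathbb P(\widetilde{\mathcal G}=\mathcal G)\le4\delta+2/\log p.$$

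*(ii) Let $\mathbf w_k=\mathbf 1_{G_k}/p_k$. For every estimator $\widetilde\Sigma_u$, even one that is given $\mathcal G$, there is a law satisfying Conditions 1–4, with $\lambda\mathbf I_K\preceq\Sigma_z\preceq2\lambda\mathbf I_K$, under which*
$$\mathbb P\Big\{\max_k|\mathbf w_k^\top(\widetilde\Sigma_u-\Sigma_u)\mathbf w_k|<\lambda/2\Big\}\le\frac{4\delta\log p+2}{\log K}.$$

**Remark 3.1.** The construction hides rare, persistent, cluster-wide shocks in the errors. These shocks add about $1/m$ to the covariances within a cluster. A background noise with negative correlations cancels this contribution, so the errors remain exactly uncorrelated. All information about the label in question is carried by the shocks.

In the next two theorems, $\epsilon\in(0,1)$ is arbitrary, and $c,C>0$ depend only on $(l,\tau,r,c_0,\epsilon)$.

**Theorem 2.** *Let Conditions 1–4 hold and $\log p\le cT$. With probability at least $1-\epsilon$, simultaneously for all $\mathbf w\in\mathbb R^p$ with $\|\mathbf w\|_1=1$,*
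$$|\mathbf w^\top(\check\Sigma_u-\Sigma_u)\mathbf w|\le C\big\{\sqrt\rho\,(\mathbf w^\top\Sigma_u\mathbf w)^\theta+\rho^{(l-1)/l}\big\}.$$

**Remark 3.2.** (i) An entrywise bound gives the error $\sqrt\rho$ for every portfolio $\mathbf w$. Theorem 2 improves on this when the residual variance is small, even if $\mathbf w$ is chosen from the data. For the portfolios in Theorem 1(ii), its right side has order $\psi(m)$. It is therefore unimprovable there when $\log K\asymp\log p$.

(ii) For independent observations with bounded coordinates, related bounds are known as restricted isometry estimates (Rudelson and Vershynin, 2008; Bourgain, 2014; Haviv and Regev, 2017). They carry extra logarithms. We borrow their use of Maurey's random sampling at several scales. We combine it with the antithetic differences of multilevel Monte Carlo (Giles, 2015), which make the sum over scales converge geometrically in our setting.

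**Theorem 3.** *Let Conditions 1–4 hold and $\log p\le cT$. With probability at least $1-\epsilon$:*

*(i) if $\kappa\ge C$ and $\Delta\ge C\kappa\psi(m)$, then $\widehat{\mathcal G}=\mathcal G$;*

*(ii) if $\Delta\ge CK\psi(p)$, then $\mathbf P$ is the unique solution of (4).*

The laws in Theorem 1(i) have $\Delta=2\lambda_{\min}(\Sigma_z)=2\lambda$. Hence Theorems 1(i) and 3(i) identify $\psi(m)$ as the minimax order of both $\Delta$ and $\lambda_{\min}(\Sigma_z)$. Since $\psi(p)\le\psi(m)$, the program (4) attains this order for bounded $K$.

**Remark 3.3.** (i) Larger clusters help until $m\asymp(T/\log p)^{(l-1)/l}$. For $l=3$ the threshold is $\rho^{1/2}m^{-1/4}+\rho^{2/3}$. As $l\downarrow2$, the exponent of $m$ tends to zero.

(ii) Serial dependence is not needed for this effect. Theorems 1–3 hold for the class of i.i.d. observations with tail exponent $q>4$, with $l=q/2$. In the proofs, set $1/a=0$, use blocks of length one, and omit the coupling.

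The last result concerns the light-tailed end of the scale.

**Theorem 4.** *Let $m,K\ge2$ be powers of two, $p=mK\ge r$, $0<\lambda\le1/2$, and $c_0$ as in Theorem 1. For every estimator $\widetilde{\mathcal G}$, there is an i.i.d. law satisfying Conditions 1–4, with $\Sigma_z=\lambda\mathbf I_K$ and all coordinates of $(\mathbf e_t,\mathbf z_t,\mathbf f_t)$ bounded by $3$, under which*
$$\mathbb P(\widetilde{\mathcal G}=\mathcal G)\le\frac{Tm\lambda^2+1}{\log m\,\log K}.$$

If $m=K\to\infty$ and $m=o(T)$, recovery thus requires $\lambda$ of order at least $\log p/\sqrt{mT}$. This exceeds (2) by an unbounded factor.

## 4 Discussion

Under Conditions 1–4, the eigenvalue assumption of LQY can be relaxed from a constant to a multiple of $\psi(p/K)$, and no further. We have not proved the upper bound under $\alpha$-mixing alone, because our argument couples whole blocks of observations. Step 3 searches over all partitions, and we do not know whether an efficient method attains (3) when $K$ grows. The procedure also uses $(l,\tau)$ and a sufficiently large constant $\kappa$, and we have not studied it numerically. Finally, Theorem 4 is only a lower bound, so we do not determine the exact logarithmic factor for bounded data.

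## Appendix

## A Proofs of the results in Section 3

The constant $C$ may change from line to line and depends only on $(l,\tau,r,c_0,\epsilon)$. Direct calculation gives
$$q(1+1/a)=(q-2)(2-2\theta),\qquad\gamma:=q-4-q/a=2\theta(q-2)>0.\tag{A.1}$$
In particular, $M^{2-q}=v_0$ and $M^{-q}=\rho^{a/(a+1)}$.

### A.1 Proof of Theorem 1

We use Fano's inequality in the following form. If $\mathrm{KL}(P_i\|P_0)\le D$ for $i\in[n]$, then every rule identifies $i$ with average probability at most $(D+\log2)/\log n$.

In all the lower bounds, $\mathbf f_t$ consists of i.i.d. signs independent of everything else, and the rows of $\mathbf B$ cycle through the coordinate vectors of $\mathbb R^r$. Condition 4 then holds for $c_0\ge2r$. The next lemma shows that it suffices to construct $\mathbf u_t$.

**Lemma 1.** *Let $\mathbf u_t$ be strictly stationary with mean zero and covariance $\lambda\mathbf A\mathbf A^\top+\Gamma$, where $0<\lambda\le1$ and $\Gamma$ is positive diagonal. Then $\mathbf u_t=\mathbf A\mathbf z_t+\mathbf e_t$, where $\mathbf z_t$ and $\mathbf e_t$ are centred and uncorrelated, $\Sigma_z=\lambda\mathbf I_K$ and $\Sigma_e=\Gamma$. Both are fixed functions of $\mathbf u_t$ and independent i.i.d. signs. Moreover, $\|z_{kt}\|_{L^s}\le1+\max_j\|u_{jt}\|_{L^s}$ for $1\le s\le\infty$. The same holds with a separate value $\lambda_k\in(0,1]$ for each cluster.*

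*Proof.* Put $S_k=\sum_{j\in G_k}\Gamma_{jj}^{-1}$ and $d_k=\lambda/(1+\lambda S_k)$. With independent signs $\sigma_{kt}$, define
$$z_{kt}=d_k\sum_{j\in G_k}u_{jt}/\Gamma_{jj}+\sqrt{d_k}\,\sigma_{kt}.$$
Then $\operatorname{cov}(z_{kt},u_{jt})=\lambda\,1\{j\in G_k\}$ and $\operatorname{var}(z_{kt})=d_k^2S_k(1+\lambda S_k)+d_k=\lambda$. Distinct $z_{kt}$ are uncorrelated. The covariance claims follow for $\mathbf e_t=\mathbf u_t-\mathbf A\mathbf z_t$. The norm bound follows from $d_kS_k<1$ and $d_k\le1$. The calculation treats each cluster separately, so $\lambda$ may depend on $k$. ∎

*Proof of Theorem 1.* (i) Fix a base partition with labels $g$, membership matrix $\mathbf A_0$, and sizes $\lfloor m\rfloor$ or $\bar m=\lceil m\rceil$. Let $\mathcal G^{(i)}$ be obtained by moving $i$ from its cluster $k=g(i)$ to cluster $k+1$, modulo $K$. Since $m\ge3$, these $p$ partitions are distinct and satisfy Condition 3. Since $\lambda\le1/2$, the numbers
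$$v=\lambda+1/\bar m,\qquad\eta=\lambda/v,\qquad\pi=v^{q/(q-2)}$$
all lie in $(0,1)$.

To define the law $P_i$, take independent standard normal variables $\chi_1,\dots,\chi_K,\nu_1,\dots,\nu_p$, and set
$$\xi_j=\chi_{g(j)}+\nu_j\quad(j\ne i),\qquad\xi_i=(1-\eta)\chi_k+\eta\chi_{k+1}+\nu_i.$$
Let $\Pi$ be the law of a vector that equals $\pi^{-1/q}\boldsymbol\xi$ with probability $\pi$ and zero otherwise. Let $\mathbf s_t$ be the stationary Markov chain that at each step is redrawn from $\Pi$ with probability $\pi^{1/a}$, and otherwise stays put. Independently, let $\mathbf n_t$ be i.i.d. $N(0,\mathbf I_p-\mathbf A_0\mathbf A_0^\top/\bar m)$. This covariance matrix is positive semidefinite because the base clusters have at most $\bar m$ elements. Put $\mathbf u_t=\mathbf s_t+\mathbf n_t$. The reference law $P_0$ is defined in the same way, with $\xi_j=\chi_{g(j)}+\nu_j$ for every $j$.

We have $\operatorname{cov}(\mathbf s_t)=v\operatorname{cov}(\boldsymbol\xi)$. Under $P_i$, the off-diagonal covariances of $\mathbf u_t$ are therefore:

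- $v-1/\bar m=\lambda$ for two unmoved variables in the same cluster;
- $v(1-\eta)-1/\bar m=0$ for $i$ and a member of its old cluster;
- $v\eta=\lambda$ for $i$ and a member of its new cluster;
- zero otherwise.

Also $\operatorname{var}(u_{jt})-\lambda=1+v(\mathbb E\xi_j^2-1)\in[1,2]$. Thus Lemma 1 applies with the partition $\mathcal G^{(i)}$ and gives Condition 1. Since $\mathbb E|s_{jt}|^q=\mathbb E|\xi_j|^q$ is bounded, it also gives Condition 2(i).

After $h$ steps the chain has been redrawn with probability $1-(1-\pi^{1/a})^h$. Its mixing coefficient is therefore
$$(1-\pi^{1/a})^h\,\mathbb E\|\delta_{\mathbf s_0}-\Pi\|_{\rm TV}\le2\pi e^{-h\pi^{1/a}}\le2a^ah^{-a}.$$
Adjoining independent i.i.d. sequences and taking functions at each time does not increase this coefficient. Hence Condition 2(ii) holds.

To bound the divergence, reveal $\mathbf f_t$, $\mathbf n_t$, the redraw times, which draws are nonzero, and $(\boldsymbol\chi,\boldsymbol\xi)$ for each nonzero draw. Each such draw contributes $\frac12\eta^2\mathbb E(\chi_k-\chi_{k+1})^2=\eta^2$. By (A.1), the expected number of nonzero draws affecting the sample is at most $1+T\pi^{1+1/a}=1+Tv^{2-2\theta}$. Hence
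$$\mathrm{KL}(P_i\|P_0)\le1+T\lambda^2v^{-2\theta}.$$
With $v_1=\max(v_0,1/m)$, we have $v\ge\delta v_1$ and $\lambda\le2\delta\sqrt\rho\,v_1^\theta$. Consequently
$$\mathrm{KL}(P_i\|P_0)\le1+4\delta^{2-2\theta}\log p\le1+4\delta\log p.\tag{A.2}$$
Fano's inequality proves (i).

(ii) For $k\in[K]$, modify $P_0$ by giving $\chi_k$ variance $1+\eta$. This raises $\Sigma_{z,kk}$ from $\lambda$ to $2\lambda$, and leaves the rest of $\Sigma_z$, the matrix $\Sigma_e$ and the partition unchanged. The conditions are verified as before. Each nonzero draw contributes $\frac12\{\eta-\log(1+\eta)\}\le\eta^2$ to the divergence, so (A.2) still holds. Among the $K$ portfolio variances, only the $k$-th changes, and it rises by $\lambda$. An estimator whose errors are all below $\lambda/2$ therefore identifies $k$, and Fano's inequality applies. ∎

### A.2 Proof of Theorem 2

We need three lemmas. Call $Z$ *$q$-tailed* if $\mathbb P(|Z|>x)\le Cx^{-q}$ for all $x>0$. Integrating the tail gives, for any event $\mathcal E$, any $y>0$ and fixed $s>0$,
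$$\mathbb E|Z|^s1_{\mathcal E}\le C\,\mathbb P(\mathcal E)^{1-s/q}\quad(s<q),\qquad\mathbb E\min(|Z|,y)^s\le Cy^{s-q}\quad(s>q).\tag{A.3}$$
The $N=p+r\le2p$ coordinates of $\mathbf x_t$ are $q$-tailed. For a bounded function $F$, write
$$\mathbb E_TF=T^{-1}\sum_{t=1}^TF(\mathbf x_t),\qquad V(F)=\sum_{h\ge0}|\operatorname{cov}\{F(\mathbf x_0),F(\mathbf x_h)\}|.$$

We use Berbee's lemma (Berbee, 1979; Rio, 2017, Chapter 5). Given a $\sigma$-field $\mathcal A$ and a random vector $X$, on an enlarged space there is a copy $X^*$ of $X$ that is independent of $\mathcal A$ and satisfies $\mathbb P(X^*\ne X)=\beta(\mathcal A,\sigma(X))$.

**Lemma 2.** *Let $\mathcal F_j$, $j\ge0$, be deterministic families of bounded functions with $|\mathcal F_j|\le p^{8\cdot2^j}$. With probability at least $1-\epsilon$, for all $j$ and $F\in\mathcal F_j$,*
$$|(\mathbb E_T-\mathbb E)F|\le C\big\{\sqrt{2^j\rho V(F)}+2^jM^{-q}\|F\|_\infty\big\}.$$

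*Proof.* Split $[T]$ into blocks of length $b=\lceil\rho^{-1/(a+1)}\rceil$, the last possibly shorter. Then $\beta(b)\le c_0M^{-q}$ and $b\rho\le2M^{-q}$.

Successive applications of Berbee's lemma replace the odd blocks by independent copies, each differing from its original with probability at most $\beta(b)$. Do the same for the even blocks. By Markov's inequality, with probability at least $1-\epsilon/2$ the fraction of altered times is at most $2\beta(b)/\epsilon$. On this event, every $\mathbb E_TF$ changes by at most $CM^{-q}\|F\|_\infty$.

For either parity, the centred block sums are bounded by $2b\|F\|_\infty$ and have total variance at most $2TV(F)$. By Bernstein's inequality, the centred average over the copies is at most
$$C\{\sqrt{yV(F)/T}+yb\|F\|_\infty/T\}$$
in absolute value, except with probability $4e^{-y}$. Take $y=C2^j\log p$ and sum over $F$ and $j$. ∎

**Lemma 3.** *Let $I$ be independent of the process, and let $F_I$ be bounded functions. Suppose*
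$$|F_I(\mathbf x_0)|\le c_1|U|+c_2Z^21\{Z>y\},$$
*where $y>0$, the variables $U$ and $Z\ge0$ are $q$-tailed functions of $(\mathbf x_0,I)$, and $\mathbb EU^2\le CH^{2-q}$. Then*
$$\mathbb E_IV(F_I)\le C(c_1^2H^{-2-\gamma}+c_2^2y^{-\gamma}).$$

*Proof.* For $h\ge1$, take a Berbee copy $\mathbf x_h^*$ of $\mathbf x_h$ independent of $\mathbf x_0$, and let $\mathcal E_h=\{\mathbf x_h^*\ne\mathbf x_h\}$. Construct it independently of $I$. For fixed $I$, the lag-$h$ covariance equals
$$\mathbb E\big[F_I(\mathbf x_0)\{F_I(\mathbf x_h)-F_I(\mathbf x_h^*)\}1_{\mathcal E_h}\big].$$
Bound the products by squares, average over $I$, and use (A.3). The average absolute covariance is at most
$$Cc_1^2\min(H^{-q},h^{-a})^{1-2/q}+Cc_2^2\min(y^{-q},h^{-a})^{1-4/q}.$$
At lag zero the same bound holds with $h=1$.

If $a\sigma>1$, then $\sum_{h\ge1}\min(x,h^{-a})^\sigma\le Cx^{\sigma-1/a}$ for all $x>0$. Both exponents above satisfy $a\sigma>1$ because $\gamma>0$. Summing over $h$ proves the claim. ∎

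The next lemma is the main step. It uses no cluster structure.

**Lemma 4.** *Put $\Omega=\mathbb E\mathbf x_t\mathbf x_t^\top$ and $e(\mathbf w)=\sqrt\rho\,(\mathbf w^\top\Omega\mathbf w+v_0+1/p)^\theta$. Let $\mathcal W$ be a fixed set of at most $p^3$ vectors in the $\ell_1$ unit ball of $\mathbb R^N$. With probability at least $1-\epsilon$:*

*(i) $\|(\widehat\Omega-\Omega)\mathbf w\|_{\max}\le Ce(\mathbf w)$ for all $\mathbf w\in\mathcal W$;*

*(ii) $|\mathbf w^\top(\widehat\Omega-\Omega)\mathbf w|\le Ce(\mathbf w)$ for all $\mathbf w$ with $\|\mathbf w\|_1\le1$.*

*Proof.* **Preliminaries.** With $Z=\max(|x_i|,|x_j|)$, we have $|x_ix_j-\tilde x_i\tilde x_j|\le Z^21\{Z>M\}$. Hence $\|\mathbb E\widehat\Omega-\Omega\|_{\max}\le Cv_0\le Ce(\mathbf w)$, and we may replace $\Omega$ by $\mathbb E\widehat\Omega$ on the left sides of both claims.

Let $\mathcal V$ be the set of powers of $1/2$ in $[\max(v_0,1/p),1]$, so that $|\mathcal V|\le p$. Given $\mathbf w$, choose $v\in\mathcal V$ within a constant factor of $\mathbf w^\top\Omega\mathbf w+v_0+1/p$. Put
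$$H=v^{-1/(q-2)}\in[1,M],\qquad\mu=\mathbf w^\top\tilde{\mathbf x}.$$
Then $\mathbb E\mu^2\le CH^{2-q}$, and $H^{-\gamma}=v^{2\theta}$ by (A.1). The variable $\mu$ is $q$-tailed, since convexity gives
$$\mathbb P(|\mu|>2y)\le y^{-1}\max_i\mathbb E(|x_i|-y)_+\le Cy^{-q}.$$
We apply Lemma 2 once, to all the functions introduced below, and count them at the end.

**Part (i).** With $Z=\max(|\tilde x_i|,|\mu|)$, we have $|\tilde x_i\mu|\le H|\mu|+Z^21\{Z>H\}$. Lemma 3 gives $V(\tilde x_i\mu)\le Cv^{2\theta}$. Since $|\tilde x_i\mu|\le M^2$, Lemma 2 with $j=0$ bounds the deviation by $C(\sqrt\rho\,v^\theta+v_0)\le Ce(\mathbf w)$.

**Part (ii): an exact expansion.** Let $\mathbf d_1,\mathbf d_2,\dots$ be i.i.d. and independent of the process, equal to $\operatorname{sign}(w_i)\mathbf v_i$ with probability $|w_i|$ and to zero otherwise. Put $Y_n=\mathbf d_n^\top\tilde{\mathbf x}$, so that $\mathbb E_dY_n=\mu$. Let $\bar Y_j$ be the mean of $Y_1,\dots,Y_{2^j}$. For $j\ge1$, let $Y_j'$ and $Y_j''$ be the means of the two halves of this list. Define
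$$\zeta_j=2^{-j/(2q)},\qquad H_j=\zeta_jH,\qquad\varphi_j(y)=y^2\,1\{y^2>2^{-j}H_j^2\},$$
$$F_0=\varphi_0(Y_1),\qquad F_j=\varphi_j(\bar Y_j)-\tfrac12\{\varphi_{j-1}(Y_j')+\varphi_{j-1}(Y_j'')\}.$$
The expectations telescope: $\sum_{j\le J}\mathbb E_dF_j=\mathbb E_d\varphi_J(\bar Y_J)$. This differs from $\mu^2$ by at most $2^{1-J}M^2$. Thus, uniformly in $\mathbf x$,
$$\mu^2=\sum_{j\ge0}\mathbb E_dF_j.\tag{A.4}$$

**Size of the terms.** Put $Z_0=|Y_1|$ and $Z_j=2^{j/2}\max(|Y_j'-\mu|,|Y_j''-\mu|)$ for $j\ge1$. For $j\ge1$, the identity
$$\bar Y_j^2-\tfrac12(Y_j'^2+Y_j''^2)=-\tfrac14(Y_j'-Y_j'')^2$$
gives $|F_j|\le2^{-j}(Z_j^2+4H_j^2)$. Moreover, $F_j=0$ unless $2^{j/2}|\mu|+Z_j>H_j$. It follows that
$$|F_j|\le\begin{cases}5\cdot2^{-j}H_j^2\,1\{2^{j/2}|\mu|>H_j/2\},&Z_j\le H_j/2,\\17\cdot2^{-j}Z_j^2,&Z_j>H_j/2.\end{cases}\tag{A.5}$$
This also holds for $j=0$.

The Marcinkiewicz–Zygmund inequality implies that $\mathbb E|n^{-1/2}\sum_{i\le n}(X_i-\mathbb EX_i)|^s\le C_s\mathbb E|X_1|^s$ for i.i.d. variables and $s\ge2$. Applied conditionally on $\mathbf x$, it yields
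$$\mathbb E_dZ_j^{2q}\le C\sum_i|w_i||\tilde x_i|^{2q}.\tag{A.6}$$
It also shows that $Z_j$ is $q$-tailed under the joint law of $(\mathbf x,\mathbf d)$, uniformly in $j$. Indeed, split each $Y_n$ according to whether $|Y_n|>y$. By (A.3), the large parts contribute to $Z_j$ a variable with second moment at most $Cy^{2-q}$. The small parts contribute one with $2q$-th moment at most $Cy^q$. Markov's inequality then gives $\mathbb P(Z_j>y)\le Cy^{-q}$.

**Truncating the terms.** Let $\widetilde F_j=F_j\,1\{|F_j|\le17\cdot2^{-j}\zeta_j^2M^2\}$. By (A.5) and $H\le M$, the inequality $F_j\ne\widetilde F_j$ forces $Z_j>\zeta_jM$. Since $\zeta_j^{2q}=2^{-j}$,
$$|F_j-\widetilde F_j|\le17\zeta_j^2M^{2-2q}Z_j^{2q}.$$
With $R_i=M^{2-2q}|\tilde x_i|^{2q}$, (A.6) gives
$$\sum_j\mathbb E_d|F_j-\widetilde F_j|\le C\sum_i|w_i|R_i.\tag{A.7}$$
By (A.3), $\mathbb ER_i\le Cv_0$. The variable $U=R_i/M\le|\tilde x_i|$ satisfies $\mathbb EU^2\le CM^{2-q}$, so Lemma 3 gives $V(R_i)\le Cv_0^{2\theta}$. As $R_i\le M^2$, Lemma 2 yields $\max_i\mathbb E_TR_i\le Cv_0$.

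**Summing over scales.** By (A.5),
$$|\widetilde F_j|\le10\cdot2^{-j/2}H_j|\mu|+17\cdot2^{-j}Z_j^2\,1\{Z_j>H_j/2\}.$$
Lemma 3 therefore gives
$$2^j\,\mathbb E_dV(\widetilde F_j)\le CH^{-\gamma}(\zeta_j^2+\zeta_j^{2q-\gamma})\le C\zeta_j^2v^{2\theta}.$$

As a function of $\mathbf x$, $\widetilde F_j$ is determined by $v$ and $\mathbf d_1,\dots,\mathbf d_{2^j}$. It thus belongs to a family of at most $p(2N+1)^{2^j}$ functions that does not depend on $\mathbf w$. After adding the $R_i$ and the functions from part (i) at level zero, the families have at most $p^{8\cdot2^j}$ members.

On the event of Lemma 2, average its bound over $\mathbf d$ and use Jensen's inequality. For every $\mathbf w$ and $j$,
$$\mathbb E_d|(\mathbb E_T-\mathbb E)\widetilde F_j|\le C(\zeta_j\sqrt\rho\,v^\theta+\zeta_j^2v_0).$$
The $\zeta_j$ are summable. Together with (A.4) and (A.7), this gives $|(\mathbb E_T-\mathbb E)\mu^2|\le Ce(\mathbf w)$. ∎

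*Proof of Theorem 2.* Put $\mathbf J=(\mathbf I_p,-\mathbf B)$. Then $\mathbf J\Omega\mathbf J^\top=\Sigma_u$ and $\|\mathbf J^\top\mathbf w\|_1\le(1+rc_0)\|\mathbf w\|_1$. Let $\mathbf w_{ij}=\mathbf P(\mathbf v_i-\mathbf v_j)$. Apply Lemma 4 with $\mathcal W$ consisting of the coordinate vectors and the vectors $\mathbf J^\top\mathbf w_{ij}/(2+2rc_0)$.

Part (i) gives $\|\widehat\Omega-\Omega\|_{\max}\le C\sqrt\rho$. For small enough $c$, the eigenvalues of $\widehat\Omega_{ff}$ are therefore at least $1/(2c_0)$. Since $\Omega_{yf}=\mathbf B\Omega_{ff}$, the matrix $\mathbf D=\widehat\Omega_{yf}-\mathbf B\widehat\Omega_{ff}$ satisfies $\|\mathbf D\|_{\max}\le C\sqrt\rho$. Expanding both sides verifies that
$$\mathbf E:=\check\Sigma_u-\Sigma_u=\mathbf J(\widehat\Omega-\Omega)\mathbf J^\top-\mathbf D\widehat\Omega_{ff}^{-1}\mathbf D^\top.$$
The entries of the last term are bounded by $C\rho\le Cv_0$. If $\|\mathbf w\|_1=1$, then $1/p\le\|\mathbf w\|^2\le c_0\mathbf w^\top\Sigma_u\mathbf w$. Lemma 4(ii) now proves the theorem. ∎

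Since $\mathbf w_{ij}^\top\Sigma_u\mathbf w_{ij}\le\Delta_{ij}+C/m$, the same event also gives
$$\|\mathbf E\|_{\max}\le C\sqrt\rho,\qquad\|\mathbf E\mathbf w_{ij}\|_{\max}\le C\{\sqrt\rho\,\Delta_{ij}^\theta+\psi(m)\}.\tag{A.8}$$

### A.3 Proof of Theorem 3

We work on the event of Theorem 2 and (A.8). Put $\mathbf W=\widehat{\mathbf C}-\mathbf A\Sigma_z\mathbf A^\top=\mathbf E+\Sigma_e-\widehat\Sigma_e$.

**Lemma 5.** *There are constants $C_1,C_2$ such that:*

*(i) if $\Delta\ge C_1\psi(m)$, then $\|\mathbf W\mathbf w_{ij}\|_{\max}\le\Delta_{ij}/12$ for all $i,j$;*

*(ii) if $s\ge1$, $\mathbf P\mathbf r=0$ and $\|\mathbf r\|_1^2\le4s\|\mathbf r\|^2$, then $|\mathbf r^\top\mathbf W\mathbf r|\le C_2s\psi(s)\|\mathbf r\|^2$.*

*Proof.* Given $i$, choose $i'\ne i$ in its cluster. Comparing $n(i)$ with $i'$ in Step 2 gives
$$\max_{h\ne i,n(i)}|\Sigma_{u,ih}-\Sigma_{u,n(i)h}|\le4\|\mathbf E\|_{\max}.$$
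The quantity $\Sigma_{u,ii}-\Sigma_{u,i\,n(i)}-\Sigma_{e,ii}$ is zero if $n(i)\sim i$, and equals $\Sigma_{u,ii'}-\Sigma_{u,n(i)i'}$ otherwise. Hence $\|\widehat\Sigma_e-\Sigma_e\|_{\max}\le6\|\mathbf E\|_{\max}\le C\sqrt\rho$.

(i) If $i\sim j$, then $\mathbf w_{ij}=0$. Otherwise the diagonal error contributes at most $C\sqrt\rho/m\le C\psi(m)$. Also $\psi(m)\le\Delta_{ij}/C_1$, and for $C_1\ge1$,
$$\sqrt\rho\,\Delta_{ij}^\theta=(v_0/\Delta_{ij})^{1-\theta}\Delta_{ij}\le C_1^{-1/2}\Delta_{ij}.$$
Use (A.8) and take $C_1$ large.

(ii) Here $\mathbf r^\top\Sigma_u\mathbf r=\mathbf r^\top\Sigma_e\mathbf r\le c_0\|\mathbf r\|^2$. By Theorem 2 and scaling,
$$|\mathbf r^\top\mathbf E\mathbf r|\le C\big(\sqrt\rho\,\|\mathbf r\|_1^{2-2\theta}\|\mathbf r\|^{2\theta}+v_0\|\mathbf r\|_1^2\big)\le Cs\psi(s)\|\mathbf r\|^2.$$
The diagonal error adds at most $C\sqrt\rho\,\|\mathbf r\|^2$, and $\sqrt\rho\le s\psi(s)$. ∎

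*Proof of Theorem 3.* Since $K\psi(p)\ge\psi(m)$, Lemma 5(i) applies in both parts. We split the noise along $\mathbf P$ and $\mathbf P^\perp=\mathbf I-\mathbf P$, as in Bunea et al. (2020).

Let $\mathbf P'$ be symmetric, with nonnegative entries and unit row sums. Then
$$\mathbf L:=\mathbf I-\mathbf P'=\tfrac12\sum_{i,j}P'_{ij}(\mathbf v_i-\mathbf v_j)(\mathbf v_i-\mathbf v_j)^\top.$$
Define $\mathcal N=\sum_{i\not\sim j}P'_{ij}$ and $\mathcal R=\operatorname{tr}(\mathbf P^\perp\mathbf P')$. Since $\|\mathbf w_{ij}\|^2\le2c_0/m$,
$$\operatorname{tr}\mathbf P'-K=\mathcal R-\operatorname{tr}(\mathbf P\mathbf L)\ge\mathcal R-c_0\mathcal N/m.\tag{A.9}$$
The signal is $\operatorname{tr}\{(\mathbf P-\mathbf P')\mathbf A\Sigma_z\mathbf A^\top\}=\frac12\sum_{i,j}P'_{ij}\Delta_{ij}$. For the noise, write
$$\mathbf P-\mathbf P'=\mathbf P\mathbf L\mathbf P+\mathbf P^\perp\mathbf L\mathbf P+\mathbf P\mathbf L\mathbf P^\perp-\mathbf P^\perp\mathbf P'\mathbf P^\perp.\tag{A.10}$$
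The trace of $\mathbf W$ against the first three terms is
$$\tfrac12\sum_{i,j}P'_{ij}(2\mathbf v_i-2\mathbf v_j-\mathbf w_{ij})^\top\mathbf W\mathbf w_{ij}.$$
Each vector in parentheses has $\ell_1$ norm at most $6$. By Lemma 5(i), this trace is at most half the signal in absolute value. Therefore
$$\operatorname{tr}\{(\mathbf P-\mathbf P')\widehat{\mathbf C}\}\ge\tfrac14\Delta\mathcal N-\operatorname{tr}(\mathbf P^\perp\mathbf P'\mathbf P^\perp\mathbf W).\tag{A.11}$$

(i) Let $p_{\max}=\max_kp_k$, and let $s_0$ be the least power of two with $s_0\ge2p_{\max}$. Then $m\le s_0\le4c_0m$. Fix $s\le s_0$ and a partition $\mathcal G'\ne\mathcal G$ in which each cell has size at most $s$ or at least $2p_{\max}$. We claim that $Q_s(\mathcal G)>Q_s(\mathcal G')$.

Take $\mathbf P'=\sum_{S\in\mathcal G'}\mathbf 1_S\mathbf 1_S^\top/|S|$. For each cell, put $\mathbf r_S=\mathbf P^\perp\mathbf 1_S$ and $n_{kS}=|G_k\cap S|$. Direct computation gives
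$$\|\mathbf r_S\|^2=\sum_kn_{kS}\Big(1-\frac{n_{kS}}{p_k}\Big)\le|S|,\qquad\|\mathbf r_S\|_1=2\|\mathbf r_S\|^2,$$
$$\mathcal R=\sum_S\frac{\|\mathbf r_S\|^2}{|S|},\qquad\mathcal N=\sum_{S}\sum_kn_{kS}\Big(1-\frac{n_{kS}}{|S|}\Big).$$
Lemma 5(ii), applied with size $|S|$, bounds the last trace in (A.11) by $C_2\sum_S\psi(|S|)\|\mathbf r_S\|^2$. Cells of size at most $s$ contribute at most $C_2s\psi(s)\mathcal R$.

For a cell of size at least $2p_{\max}$, we have $\psi(|S|)\le\psi(m)$ and $\|\mathbf r_S\|^2\le|S|\le2\sum_kn_{kS}(1-n_{kS}/|S|)$. Such cells contribute at most $2C_2\psi(m)\mathcal N$. Using (A.9) and $s\psi(s)\le4c_0m\psi(m)$, we obtain
$$Q_s(\mathcal G)-Q_s(\mathcal G')\ge\big\{\tfrac14\Delta-(2C_2+4c_0^2\kappa)\psi(m)\big\}\mathcal N+(\kappa-C_2)s\psi(s)\mathcal R.$$
Both coefficients are positive when $C$ is large. If $\mathcal N=0$, every cell lies within a cluster. If $\mathcal R=0$, every cell is a union of clusters. Since $\mathcal G'\ne\mathcal G$, the two cannot both vanish, and the claim follows.

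If the rule of Section 2.3 stops at some $s<s_0$, the claim shows that its output is $\mathcal G$. At $s=s_0$ the claim covers every partition. Hence $\widehat{\mathcal G}_{s_0}=\mathcal G$, and the rule stops there at the latest.

(ii) Let $\mathbf P'$ be feasible in (4). By (A.9), $0\le\mathcal R\le c_0\mathcal N/m$. The matrix $\mathbf P^\perp\mathbf P'\mathbf P^\perp$ is positive semidefinite with trace $\mathcal R$. Apply Lemma 5(ii) with $s=p$ to its eigenvectors with positive eigenvalues. Then (A.11) gives
$$\operatorname{tr}\{(\mathbf P-\mathbf P')\widehat{\mathbf C}\}\ge\{\tfrac14\Delta-c_0C_2K\psi(p)\}\mathcal N.$$
This is positive unless $\mathcal N=0$. In that case $\mathbf L\mathbf P=0$ and $\mathcal R=0$, so $\mathbf P'=\mathbf P$ by (A.10). ∎

### A.4 Proof of Theorem 4

The construction adapts the subspace counting that Błasiok et al. (2019) use for subsampled Hadamard matrices.

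Write $p=2^n$ and $m=2^d$, and index the variables by $\mathbb F_2^n$. Fix a $d$-dimensional subspace $S$. Independently over $t$, draw $\xi_t$ uniformly from $S^\perp$ with probability $\lambda$, and uniformly from $\mathbb F_2^n$ otherwise. With independent signs $\sigma_t$, set
$$u_{it}=\sigma_t(-1)^{\langle\xi_t,i\rangle}.$$
These variables are centred with unit variance, and $\mathbb Eu_{it}u_{jt}=\lambda\,1\{i-j\in S\}$ for $i\ne j$. Lemma 1 gives model (1), with the cosets of $S$ as clusters, $\Sigma_z=\lambda\mathbf I_K$, $\Sigma_e=(1-\lambda)\mathbf I_p$, $|z_{kt}|\le2$ and $|e_{it}|\le3$.

The $\chi^2$ divergence of the law of $\xi_t$ from the uniform law is $\lambda^2(m-1)$. The sample therefore has Kullback–Leibler divergence at most $Tm\lambda^2$ from a reference law that does not depend on $S$.

The graphs of linear maps $\mathbb F_2^d\to\mathbb F_2^{n-d}$ supply $2^{d(n-d)}$ subspaces with distinct coset partitions. The logarithm of this number is at least $\log m\log K$. Fano's inequality completes the proof. ∎
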